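# Koopman Based Linear Feedback of Position and Attitude Dynamics: Almost Global Single Loop Control of a Quadrotor with Reversible Thrust

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytical Koopman models of the quadrotor were introduced so that one linear law, acting on observables, could replace the nonlinear cascade of position and attitude controllers. This work proves that such a law can be valid on almost the whole state space. The vehicle is the standard rigid body model with unsaturated inputs and thrust of either sign. The controller is a constant gain matrix acting on fifteen body frame observables, plus feedforward. It does not normalize or differentiate the commanded force, and it does not cancel the gyroscopic term.

Three results are established. First, for references with bounded acceleration and jerk and a sufficiently high angular velocity gain, the position error follows a prescribed six dimensional linear model for all time and from every initial state, up to an explicit error controlled by the gains. Second, let the reference be a trajectory of the vehicle with bounded rates and inputs, and with thrust bounded away from zero. Then sufficiently high attitude gains, independent of the initial state, give exponential convergence of position and attitude from an open set of full measure. Third, no high gain is needed at hover when the inertia is known. Every stabilizing linear design that treats the four channels separately, and the two horizontal axes alike, is the linearization of an explicit almost globally stabilizing law that is linear in 34 fixed observables.

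## 1 Introduction

Linear feedback is easy to tune, but for a quadrotor its guarantees usually hold only near the trajectory about which the model was linearized. Koopman theory [1] suggests a way around this restriction: the feedback may be linear in nonlinear functions of the state, called observables. Analytical observables were derived for the attitude in [2] and for the full pose in [3]. Martini, Valavanis and Stefanovic [4] generated them by repeatedly differentiating the angular velocity and the body frame position, velocity and gravity vector, without compensating the gyroscopic term. They designed a linear controller on a truncation of this model, and their simulations show an underactuated quadrotor following a trajectory with a single loop. No closed loop stability proof is given there, and the truncation is accurate only on a time interval that shrinks as the angular velocity grows. The later predictive controller [5] relies on a truncation justified for small angular velocity. Sah and Keshavan [6] showed that no finite dimensional space of observables containing an attitude entry is invariant under the drift. They also obtained a tracking bound, conditional on having an input-to-state stabilizing controller. Whether a linear law on finitely many observables can control the vehicle from arbitrary states is left open by these works.

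Large regions of attraction are well known for nonlinear controllers, including geometric [7, 8], almost global [9, 10] and global hybrid [11, 12] designs. These typically normalize the commanded force to obtain a desired attitude and then differentiate that attitude. The force must therefore be kept away from zero, unless the controller is redesigned near free fall as in [13].

The closest work is that of Roza, Maggiore and Scardovi [14]. They project the force on the thrust axis and use its unnormalized cross product with that axis as an angular velocity command. Both choices are adopted here, and the function in Section 4.2 borrows from theirs a norm of the position error and a projected force term. Their torque is nonlinear, since it cancels the gyroscopic term and contains products of angular velocity and force. Their conclusion is global practical rendezvous, that is, convergence to a neighborhood.

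In this paper, all nonlinear terms are removed and exact tracking is proved. The main step is an identity showing that the force which the vehicle fails to produce is, up to a remainder, the time derivative of a small quantity. A change of variables absorbs this derivative, and the dissipation of rotational energy bounds the remainder. This is why one choice of gains works for initial states of any size, whereas a direct singular perturbation argument [15] would give gains that depend on that size. To the best of my knowledge, this is the first almost global tracking theorem for the torque controlled quadrotor under a constant gain law that is linear in body frame errors. The exceptional set cannot be removed, because continuous static feedback cannot globally stabilize a pose [16].

The hover result uses a different mechanism, which makes the vehicle move like a damped crane. Offset points and the associated pendulum dynamics appear in [17, 18]. Energy shaping for thrust propelled vehicles appears in [19, 20], and [20] shows that shaping the potential energy alone is insufficient. The contribution here is an explicit shaping that realizes every Hurwitz design of the stated class, with an almost global proof.

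The paper is organized in the following way. Section 2 fixes the model and the assumptions. Section 3 presents the controller and the tracking results, which are proved in Sections 4 and 5. Section 6 treats pole placement at hover, and Section 7 concludes.

## 2 Notation and Background Information

### 2.1 Notation

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$, let $|\cdot|$ be the Euclidean norm, and let $S(a)b=a\times b$. Subscripts $1,2,3$ on a vector denote its components. A subset of a manifold is *null* if it has measure zero in every chart.

### 2.2 Position and Attitude Dynamics

The quadrotor is described by

$$
\dot R=RS(\nu),\qquad J\dot\nu=M-\nu\times J\nu,\qquad \ddot p=\frac Tm\,n-g\mathbf e_3,\qquad n=R\mathbf e_3. \tag{1}
$$

Here $p$ is the position, $R\in SO(3)$ the attitude, $\nu$ the body angular velocity, $m$ the mass and $g$ the gravitational acceleration. The inertia $J$ is any symmetric matrix with eigenvalues in a given interval $[\underline J,\overline J]\subset(0,\infty)$. As in [4], the thrust $T\in\mathbb R$ and the torque $M\in\mathbb R^3$ are unconstrained.

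The reference consists of a position $p_d(t)$, a heading vector $h_d(t)$, and feedforward signals $\nu_d(t)$ and $M_d(t)$. Put $a_d=\ddot p_d+g\mathbf e_3$.

**Assumption 1.** The signals $a_d,\dot a_d,h_d,\nu_d,M_d$ are continuous and bounded in norm by $L$.

**Assumption 2.** In addition, there are $R_d(t)$ and $\tau_d(t)\ge\underline\tau>0$ such that $(p_d,R_d,\nu_d)$ solves (1) with inputs $(m\tau_d,M_d)$, and $h_d=\tau_dR_d\mathbf e_1$.

Assumption 1 allows free fall, and it allows $h_d=\nu_d=M_d=0$. Under Assumption 2, $a_d=\tau_dR_d\mathbf e_3$, so $\tau_d$, $\dot\tau_d$ and $\dot h_d$ are bounded. The size of $L$ is not restricted.

### 2.3 Koopman Observables

A vector of observables $x$ has an exact linear model with matrix $A$ if $x(t)=e^{At}x(0)$ along all solutions. In [4], such a model is approximated for the unforced system by chains of derivatives that start from $R^\top p$, $R^\top\dot p$, $gR^\top\mathbf e_3$ and $\nu$. The tracking controller below needs only the first element of each chain, taken relative to the reference, and one heading vector. The approximate linear model is then obtained for the closed loop.

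## 3 Koopman Based Controller

### 3.1 Observables and Control Law

With $\tilde p=p-p_d$, define

$$
p_0=R^\top\tilde p,\qquad v_0=R^\top\dot{\tilde p},\qquad g_0=R^\top a_d,\qquad h_0=R^\top h_d,
$$

and $\xi=(p_0,v_0,g_0,h_0,\nu)\in\mathbb R^{15}$. For gains $k_p,k_v,\kappa,\epsilon>0$, the control law is

$$
\begin{aligned}
f&=g_0-k_pp_0-k_vv_0, &\qquad \omega&=\mathbf e_3\times f+(\mathbf e_2^\top h_0)\,\mathbf e_3,\\
T&=m\,\mathbf e_3^\top f, & M&=M_d+\epsilon^{-1}(\nu_d-\nu+\kappa\omega).
\end{aligned} \tag{2}
$$

Under Assumption 2, put $\zeta=(T,M)$, $\zeta_d=(m\tau_d,M_d)$ and $\xi_d=(0,0,\tau_d\mathbf e_3,\tau_d\mathbf e_1,\nu_d)$. Then (2) reads

$$
\zeta=\zeta_d-K^\star(\xi-\xi_d),
$$

where

$$
K^\star=\begin{bmatrix}
mk_p\mathbf e_3^\top& mk_v\mathbf e_3^\top&-m\mathbf e_3^\top&0&0\\[2pt]
\frac{\kappa k_p}{\epsilon}S(\mathbf e_3)&\frac{\kappa k_v}{\epsilon}S(\mathbf e_3)&-\frac\kappa\epsilon S(\mathbf e_3)&-\frac\kappa\epsilon\mathbf e_3\mathbf e_2^\top&\frac1\epsilon I_3
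\end{bmatrix}.
$$

This matrix is constant and contains neither $J$ nor the reference.

Let $x=(\tilde p,\dot{\tilde p})$ and

$$
A=\begin{bmatrix}0&I_3\\-k_pI_3&-k_vI_3\end{bmatrix},\qquad B=\begin{bmatrix}0\\I_3\end{bmatrix},\qquad K=\begin{bmatrix}k_pI_3&k_vI_3\end{bmatrix}.
$$

The Hurwitz matrix $A$ is the closed loop of a fully actuated point mass. The attitude gains enter the estimates through

$$
\delta=\kappa^{-1}+\epsilon\kappa .
$$

For example, $\epsilon=\kappa^{-2}$ gives $\delta=2/\kappa$.

### 3.2 Closed Loop Properties

**Theorem 1 (global linear model).** Let $k_p,k_v>0$ and let Assumption 1 hold. There are $\epsilon_0,\alpha,C>0$, depending only on $k_p,k_v,L,\underline J,\overline J$, with the following property. For all $\kappa\ge1$ and $0<\epsilon\le\epsilon_0$, every solution of (1), (2) exists for all $t\ge0$ and satisfies

$$
\big|x(t)-e^{At}x(0)\big|\le C\delta+Ce^{-\alpha t}\Big(\epsilon|x(0)|+\frac{\epsilon^2}{\kappa}|\nu(0)|^2\Big). \tag{3}
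$$

No initial attitude is excluded, and the commanded force may vanish at any time.

**Theorem 2 (almost global tracking).** Let $k_p,k_v>0$ and let Assumption 2 hold. There is $\delta_0>0$, depending only on $k_p,k_v,L,\underline J,\overline J,\underline\tau$, such that the following holds whenever $\delta\le\delta_0$.

1. The reference is a uniformly locally exponentially stable solution of (1), (2).
2. The initial states from which $x$, $R-R_d$ and $\nu-\nu_d$ converge exponentially to zero form an open set with null complement.

One gain matrix therefore serves all references and inertias within the given bounds, each with its own feedforward. Negative thrust may be requested during large transients. The next statement gives a region in which this does not happen.

**Proposition 1 (positive thrust).** In the setting of Theorem 2, for each $\varrho>0$ there is $\delta_\varrho>0$ with the following property. If $\delta\le\delta_\varrho$ and

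$$
|x(0)|+|\nu(0)|\le\varrho^{-1},\qquad T(0)\ge m\varrho,\qquad \inf_{t\ge0}\big|a_d(t)-Ke^{At}x(0)\big|\ge\varrho,
$$

then $T(t)>0$ for all $t\ge0$.

In the proofs, $C$ and $c$ denote positive constants that may change from line to line. They depend only on the data listed in the theorem being proved. They never depend on $\kappa$, $\epsilon$ or the initial state.

## 4 Boundary Analysis

This section proves Theorem 1. Throughout, $\kappa\ge1$ and $\epsilon\le1$. Differential inequalities for locally Lipschitz functions of time are understood almost everywhere.

### 4.1 Position Dynamics Boundary Analysis

The commanded acceleration in the inertial frame is $F=Rf=a_d-Kx$. Its component orthogonal to the thrust axis is

$$
F_\perp=F-(n^\top F)n=R(\omega\times\mathbf e_3).
$$

Since $\ddot{\tilde p}=(n^\top F)n-a_d=-Kx-F_\perp$,

$$
\dot x=Ax-BF_\perp,\qquad |F|+|\dot F|\le C(1+|x|). \tag{4}
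$$

The term $F_\perp$ is the effect of underactuation, and it can be as large as $F$ itself.

Let $\Pi=RJ\nu$ be the angular momentum, so that $\dot\Pi=RM$. Put $\nu_b=\nu_d+\epsilon M_d$, so that $|\nu_b|\le2L$ and $\epsilon M=\nu_b-\nu+\kappa\omega$. Using $\dot n=R(\nu\times\mathbf e_3)$ gives

$$
\epsilon\dot\Pi\times n=R(\nu_b\times\mathbf e_3)-\dot n+\kappa F_\perp .
$$

Consequently, the vector $q=\kappa^{-1}(n+\epsilon\,\Pi\times n)$ satisfies the identity

$$
\dot q=F_\perp+\kappa^{-1}\big(R(\nu_b\times\mathbf e_3)+\epsilon\,\Pi\times\dot n\big). \tag{5}
$$

Define $w=x+Bq-e^{At}x(0)$. By (4) and (5), the term $F_\perp$ cancels:

$$
\dot w=Aw-ABq+\kappa^{-1}B\big(R(\nu_b\times\mathbf e_3)+\epsilon\,\Pi\times\dot n\big). \tag{6}
$$

Write $\sigma=|\nu|^2/\kappa$. From $2\epsilon|\nu|\le1+\epsilon^2|\nu|^2$,

$$
|q|\le C(\kappa^{-1}+\epsilon^2\sigma). \tag{7}
$$

Let $P$ solve $A^\top P+PA=-I_6$. Put $\|w\|_P=(w^\top Pw)^{1/2}$ and $\alpha=1/(4\lambda_{\max}(P))$. Then $|e^{At}x(0)|\le Ce^{-2\alpha t}|x(0)|$. Moreover, (6) and (7) give a constant $C_1$ such that

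$$
\frac d{dt}\|w\|_P\le-2\alpha\|w\|_P+C_1(\kappa^{-1}+\epsilon\sigma). \tag{8}
$$

### 4.2 Complete Dynamics Boundary Analysis

It remains to control $\epsilon\sigma$. Consider the nonnegative energy

$$
\mathcal E=\frac{\epsilon}{2\kappa}\nu^\top J\nu+|F|-n^\top F .
$$

The gyroscopic torque does no work, so the first term has derivative $\kappa^{-1}\nu^\top(\nu_b-\nu)+\nu^\top\omega$. Also,

$$
\nu^\top\omega=\dot n^\top F+\nu_3\,\mathbf e_2^\top h_0 .
$$

The term $\dot n^\top F$ cancels with the corresponding term in the derivative of $-n^\top F$. By (4) and Young's inequality,

$$
\dot{\mathcal E}\le-\sigma+3L|\nu|+2|\dot F|\le-\tfrac12\sigma+C(\kappa+|x|).
$$

Furthermore, $\mathcal E\le C(\epsilon\sigma+1+|x|)$, and (7) gives

$$
|x|\le C\big(\|w\|_P+e^{-2\alpha t}|x(0)|+1+\epsilon\sigma\big).
$$

Hence, for a constant $C_2$,

$$
\dot{\mathcal E}+\alpha\mathcal E\le-\tfrac12\sigma+C_2\big(\epsilon\sigma+\kappa+\|w\|_P+e^{-2\alpha t}|x(0)|\big). \tag{9}
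$$

Set

$$
V=\|w\|_P+4C_1\epsilon\,\mathcal E,\qquad \epsilon_0=\min\Big\{1,\ \frac1{4C_2},\ \frac{\alpha}{4C_1C_2}\Big\}.
$$

Combining (8) and (9),

$$
\begin{aligned}
\dot V+\alpha V\le{}&-(\alpha-4C_1C_2\epsilon)\|w\|_P-C_1\epsilon(1-4C_2\epsilon)\sigma\\
&+C_1\kappa^{-1}+4C_1C_2\epsilon\big(\kappa+e^{-2\alpha t}|x(0)|\big).
\end{aligned}
$$

For $\epsilon\le\epsilon_0$, the first two terms on the right are nonpositive. Integration yields

$$
V(t)\le e^{-\alpha t}V(0)+C\delta+C\epsilon e^{-\alpha t}|x(0)| .
$$

Since $\epsilon^2\sigma\le CV$, both $w$ and $\nu$ remain bounded, and so does $x$. The solution therefore exists for all $t\ge0$.

Finally, $w(0)=Bq(0)$ and $\epsilon\le\delta$, so

$$
V(0)\le C\big(\delta+\epsilon|x(0)|+\epsilon^2\sigma(0)\big).
$$

By (7), $|x-e^{At}x(0)|\le|w|+|q|\le C(V+\kappa^{-1})$. These estimates give (3). ∎

## 5 Stability Analysis

This section proves Theorem 2 and Proposition 1. Assumption 2 is in force and $\delta\le\min\{1,\epsilon_0\}$. In particular, $\kappa\ge1$ and $\epsilon\le\epsilon_0$, so Theorem 1 applies.

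### 5.1 Angular Velocity Dynamics

Define $\eta=\kappa^{-1}(\nu-\nu_d)-\omega$. Subtracting the Euler equation of the reference from that of the vehicle gives

$$
\epsilon J\dot\eta=-\eta-\frac\epsilon\kappa\big(\nu\times J\nu-\nu_d\times J\nu_d\big)-\epsilon J\dot\omega. \tag{10}
$$

**Lemma 1.** Every solution satisfies $|x|+|\eta|\le C\delta$ for all sufficiently large $t$.

*Proof.* The bound on $x$ follows from (3). Once it holds, $F$, $\dot F$ and $\omega$ are bounded by $C$. Therefore

$$
\frac\epsilon2\frac d{dt}\,\nu^\top J\nu\le-|\nu|^2+C\kappa|\nu| ,
$$

and eventually $|\nu|\le C\kappa$. The vector $\omega$ is linear in $R^\top F$ and $R^\top h_d$, so $|\dot\omega|\le C(1+|\nu|)\le C\kappa$. The last two terms of (10) are then bounded by $C\epsilon\kappa\le C\delta$. Differentiating $\eta^\top J\eta$ gives the bound on $\eta$. ∎

### 5.2 Attitude Dynamics

Let $E=R_d^\top R$. Then $\dot E=ES(u)$ with $u=\nu-E^\top\nu_d$. Since $g_0=\tau_dE^\top\mathbf e_3$ and $h_0=\tau_dE^\top\mathbf e_1$,

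$$
\omega=\tau_d\,\omega_0(E)-\mathbf e_3\times R^\top Kx,\qquad \omega_0(E)=(-E_{32},\,E_{31},\,E_{12})^\top, \tag{11}
$$

$$
u=\kappa(\omega+\eta)+(I_3-E^\top)\nu_d . \tag{12}
$$

By orthogonality of $E$, the zeros of $\omega_0$ are the four diagonal rotation matrices. Denote this set by $\mathcal Q$. For $Q\in\mathcal Q$,

$$
\omega_0\big(Q\exp S(\theta)\big)=-D\theta+O(|\theta|^2),\qquad D=\operatorname{diag}(Q_{33},Q_{33},Q_{11}). \tag{13}
$$

Thus $D^2=I_3$, and $D=I_3$ exactly when $Q=I_3$.

Distances on $SO(3)$ are measured by the rotation angle, so distinct points of $\mathcal Q$ are at distance $\pi$. Let $\vartheta(E)$ be the distance from $E$ to $\mathcal Q$. Compactness and (13) give $c\vartheta\le|\omega_0|\le C\vartheta$.

**Lemma 2.** If $\delta$ is sufficiently small, then for each solution there is $Q\in\mathcal Q$ such that $E(t)$ is within distance $C\delta$ of $Q$ for all sufficiently large $t$.

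*Proof.* Put $U(E)=(1-E_{33})+\tfrac12(1-E_{11})$. It takes the values $0,1,2,3$ on $\mathcal Q$. Along a solution, $\dot U=-u^\top G$, where

$$
G=\big(-E_{32},\ E_{31}-\tfrac12E_{13},\ \tfrac12E_{12}\big)^\top .
$$

The vector $G$ vanishes on $\mathcal Q$. Hence $|G|\le C\vartheta$, and $U(E)$ differs from its value at a nearest point of $\mathcal Q$ by at most $C\vartheta^2$.

Both $E_{13}^2$ and $E_{31}^2$ are at most $1-E_{33}^2=E_{31}^2+E_{32}^2$. It follows that

$$
\omega_0^\top G=E_{31}^2+E_{32}^2-\tfrac12E_{31}E_{13}+\tfrac12E_{12}^2\ge\tfrac12|\omega_0|^2 .
$$

By Lemma 1, (11) and (12), eventually $u=\kappa(\tau_d\omega_0+\Delta)$ with $|\Delta|\le C\delta$. Take $r=C_3\delta$ with $C_3$ large. Whenever $\vartheta\ge r$,

$$
\dot U\le-c\kappa\vartheta^2,\qquad |\dot\vartheta|\le|u|\le C\kappa\vartheta,\qquad\text{and so}\qquad \dot U\le-c\,\vartheta|\dot\vartheta| . \tag{14}
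$$

Call a maximal time interval on which $\vartheta>r$ an *excursion*. Since $U$ is bounded, the first inequality shows that every excursion ends.

Suppose that an excursion starts at distance $r$ from $Q$, reaches $\vartheta=r'$, and ends at distance $r$ from $Q'$. By (14),

$$
U(Q')\le U(Q)+Cr^2-c(r'^2-r^2).
$$

Choose $r'=C_4r$, with the constant $C_4$ so large that this forces $U(Q')<U(Q)$. Then take $\delta$ so small that $r'<\pi/2$. An excursion that does not reach $r'$ ends near the point of $\mathcal Q$ at which it started. Thus, after the first visit to $\{\vartheta\le r\}$, at most three excursions reach $r'$. After the last of them, $E$ stays within distance $r'$ of a single point of $\mathcal Q$. ∎

### 5.3 Local Dynamics

For a moving reference, the three undesired attitudes $R_dQ$ need not correspond to solutions. The analysis therefore compares pairs of solutions through an indefinite quadratic form, in the manner of [21].

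Fix $Q\in\mathcal Q$, write $E=Q\exp S(\theta)$, and define

$$
\phi=\theta+\Lambda(t)x,\qquad \Lambda(t)x=\tau_d^{-1}D\big(\mathbf e_3\times QR_d^\top Kx\big).
$$

Both $\Lambda$ and $\dot\Lambda$ are bounded by $C$. The vector $z=(x,\phi,\eta)\in\mathbb R^{12}$ is a time dependent chart on a ball whose radius is independent of $\kappa$ and $\epsilon$. Indeed, $\theta=\phi-\Lambda x$ and $\nu=\nu_d+\kappa(\omega+\eta)$.

**Lemma 3.** There are positive constants $\rho,\mu_1,\mu_2$ such that, for sufficiently small $\delta$, the quadratic form

$$
W(z)=x^\top Px+\frac{\mu_1}{\kappa}\phi^\top D\phi+\mu_2\epsilon\,\eta^\top J\eta
$$

has the following property. While two solutions lie in the ball $|z|\le\rho$, their difference $\bar z$ satisfies

$$
\frac d{dt}W(\bar z)\le-\tfrac12|\bar z|^2,\qquad |W(\bar z)|\le C|\bar z|^2 . \tag{15}
$$

*Proof.* Write $\mathcal O(s)$ for a function of $(t,z)$ whose Jacobian in $z$ is bounded by $Cs$ on the ball, uniformly in $t$.

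As a function of $(t,x,\phi)$, the vector $\omega$ vanishes at $(x,\phi)=0$. Its first two derivatives in $(x,\phi)$ are bounded, and so are $\partial_t\omega$ and its first derivative in $(x,\phi)$. By (11) and (13),

$$
\omega=-\tau_dD\phi+\mathcal O(\rho).
$$

The closed loop then takes the form

$$
\begin{aligned}
\dot x&=Ax+B_1(t)\phi+\mathcal O(\rho),\\
\kappa^{-1}\dot\phi&=-\tau_dD\phi+\eta+\mathcal O(\rho+\delta),\\
\epsilon J\dot\eta&=-\eta+\mathcal O(\delta).
\end{aligned} \tag{16}
$$

The first line follows from (4) and $F_\perp=R_dE(\omega\times\mathbf e_3)$, with the bounded matrix $B_1$ defined by $B_1\phi=\tau_dBR_dQ\big((D\phi)\times\mathbf e_3\big)$.

For the second line, $\dot\theta=\Gamma(\theta)u$, where $\Gamma$ is smooth and $\Gamma(0)=I_3$. By (12),

$$
\kappa^{-1}\dot\phi=\Gamma(\theta)(\omega+\eta)+\kappa^{-1}\big[\Gamma(\theta)(I_3-E^\top)\nu_d+\dot\Lambda x+\Lambda\dot x\big],
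$$

and the bracket is $\mathcal O(1)$.

For the third line, $\nu$, $\dot\phi$ and their Jacobians in $z$ are bounded by $C\kappa$. Also, $\dot\omega=\partial_t\omega+\partial_x\omega\,\dot x+\partial_\phi\omega\,\dot\phi$. Both nonlinear terms of (10) are therefore $\mathcal O(\epsilon\kappa)$.

Let $C_5$ bound the norm of $PB_1(t)$. The ball is convex, so the mean value inequality applies to the remainders in (16). Hence

$$
\begin{aligned}
\frac d{dt}W(\bar z)\le{}&-|\bar x|^2+2C_5|\bar x||\bar\phi|-2\mu_1\underline\tau|\bar\phi|^2+2\mu_1|\bar\phi||\bar\eta|-2\mu_2|\bar\eta|^2\\
&+C(1+\mu_1+\mu_2)(\rho+\delta)|\bar z|^2 .
\end{aligned}
$$

Choose $\mu_1=(4C_5^2+1)/\underline\tau$ and $2\mu_2=1+\mu_1/\underline\tau$. By Young's inequality, the first line is at most $-\tfrac34|\bar z|^2$. Taking $\rho$ and $\delta$ small proves the first inequality in (15). The second follows from $\kappa\ge1$ and $\epsilon\le1$. ∎

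### 5.4 Proof of Theorem 2

Fix $\rho$ as in Lemma 3 for all four charts. By Lemmas 1 and 2, if $\delta_0$ is small enough, every solution eventually remains in the ball $|z|\le\rho$ of one chart.

For $Q=I_3$, the reference is the solution $z=0$ and $W$ is positive definite. Thus (15) gives $\dot W\le-cW$. Small sublevel sets of $W$ are invariant, which proves uniform local exponential stability. Every solution that remains in this ball converges exponentially. By continuous dependence on initial data, the set of converging initial states is open.

Now let $Q\ne I_3$, and choose $i$ with $D_{ii}=-1$. For an integer $j\ge0$, let $\Sigma_{Q,j}$ be the set of states at time $j$ whose solutions remain in the ball for all $t\ge j$. This set is closed.

Suppose that two points of $\Sigma_{Q,j}$ differ only in the coordinate $\phi_i$. Their difference satisfies $W(\bar z(j))<0$. By (15), $\frac d{dt}W(\bar z)\le-c|W(\bar z)|$, so $W(\bar z)\to-\infty$. This is impossible because $|\bar z|\le2\rho$.

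Therefore $\Sigma_{Q,j}$ meets each line parallel to the $\phi_i$ axis in at most one point, and it is null by Fubini's theorem. The solution map from time $0$ to time $j$ is a diffeomorphism onto its image, so the corresponding initial states form a null set. The countable union over $j$ and $Q\ne I_3$ is null, and it contains every initial state that fails to converge. ∎

### 5.5 Proof of Proposition 1

Here the constants may also depend on $\varrho$. By (3), $|x(t)-e^{At}x(0)|\le C\delta$ for all $t\ge0$. For small $\delta$ this gives $\varrho/2\le|F|\le C$ and $|\dot F|\le C$. The proof of Lemma 1 now applies from time zero and gives

$$
|\nu|\le C\kappa,\qquad |\eta(t)|\le Ce^{-t/(\epsilon\overline J)}+C\delta .
$$

Put $\gamma=n^\top F/|F|$. It has the sign of $T$, and $\gamma(0)\ge c$. Since $\dot n=\kappa F_\perp+R\big((\nu_d+\kappa\eta)\times\mathbf e_3\big)$,

$$
\dot\gamma\ge\kappa|F|(1-\gamma^2)-C\kappa\delta-C\kappa e^{-t/(\epsilon\overline J)} .
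$$

For small $\delta$, the first term dominates the second whenever $0\le\gamma\le\frac12$. The third term has total integral at most $C\epsilon\kappa\le C\delta$. Thus $\gamma\ge\min\{\gamma(0),\frac12\}-C\delta>0$ for all time. ∎

**Remark (integral action).** The proofs use only three properties of the position controller: $\dot x=Ax-BF_\perp$, $F=a_d-Kx$, and $A$ is Hurwitz. They therefore also cover integral action, which is used in [4]. Append $\int\tilde p$ to $x$ and add $-k_iR^\top\!\int\tilde p$ to $f$, with $s^3+k_vs^2+k_ps+k_i$ Hurwitz. The null set in Theorem 2 is then a subset of the augmented state space.

## 6 Case Study: Pole Placement at Hover

Theorem 2 needs high attitude gains. This section shows that, at hover and with known inertia, a fixed enlargement of the observables removes that requirement. Take $p_d=0$, $R_d=I_3$ and $h_d=g\mathbf e_1$.

### 6.1 Controller Design

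With $R=\exp S(\theta)$, the linearization of (1) at hover consists of four integrator chains:

$$
p_1^{(4)}=g(J^{-1}M)_2,\qquad p_2^{(4)}=-g(J^{-1}M)_1,\qquad \ddot p_3=\frac Tm-g,\qquad \ddot\theta_3=(J^{-1}M)_3 .
$$

A *symmetric design* is a linear state feedback that closes each chain separately, with characteristic polynomials

$$
\chi_h=s^4+a_3s^3+a_2s^2+a_1s+a_0,\qquad \chi_v=s^2+b_1s+b_0,\qquad \chi_\psi=s^2+d_1s+d_0 .
$$

The polynomial $\chi_h$ is used for both horizontal chains, $\chi_v$ for the vertical chain and $\chi_\psi$ for yaw. This class contains every LQR whose cost is a sum of positive definite costs for the four chains, with the two horizontal costs equal.

Assume that the three polynomials are Hurwitz, and put

$$
\ell=\frac{ga_3}{a_1},\qquad \gamma_0=\frac{a_0a_3}{a_1},\qquad \beta=\frac{a_3}{a_1}\Big(a_2-\frac{a_1}{a_3}-\gamma_0\Big). \tag{17}
$$

Given positive coefficients, the Routh–Hurwitz condition for $\chi_h$ is exactly $\beta>0$. Define

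$$
\Gamma_1=\operatorname{diag}\big(a_3,a_3,(1+\beta)b_1\big),\qquad \Gamma_0=\operatorname{diag}\big(\gamma_0,\gamma_0,(1+\beta)b_0\big),
$$

$$
p_c=p+\ell(n-\mathbf e_3),\qquad Y=(1+\beta)g\mathbf e_3-\Gamma_1\dot p_c-\Gamma_0p_c,\qquad y=R^\top Y .
$$

The control law is

$$
\begin{aligned}
T&=\frac m{1+\beta}\big(y_3+\ell(\nu_1^2+\nu_2^2)\big),\\
M&=\nu\times J\nu+J\Big(\ell^{-1}\mathbf e_3\times y-\nu_3\,\mathbf e_3\times\nu+(d_0R_{12}-d_1\nu_3)\mathbf e_3\Big).
\end{aligned} \tag{18}
$$

Unlike (2), this law cancels the gyroscopic term. It is linear in the 34 polynomial observables

$$
\Psi=\big(1,\ \xi,\ \{\nu_i\nu_j\}_{i\le j},\ p_3g_0,\ \dot p_3g_0,\ n_3g_0,\ \dot n_3g_0\big),
$$

which do not depend on the design. Indeed, each $\Gamma_i$ is a combination of $I_3$ and $\mathbf e_3\mathbf e_3^\top$, and

$$
R^\top p_c=p_0+\ell\mathbf e_3-\frac\ell g\,g_0,\qquad R^\top\dot p_c=v_0+\ell\,\nu\times\mathbf e_3,\qquad R_{12}=\frac{\mathbf e_2^\top h_0}{g}.
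$$

**Theorem 3.** For every symmetric design with Hurwitz polynomials, the law (18) has that design as its linearization at hover. All solutions of (1), (18) are bounded. Outside a null set of initial states, they converge exponentially to $p=\dot p=\nu=0$, $R=I_3$.

For example, $\chi_h=(s+\lambda)^4$ gives $\ell=g/\lambda^2$, $\gamma_0=\lambda^2$ and $\beta=4$, for any $\lambda>0$.

### 6.2 Proof of Theorem 3

The proof uses one standard fact. An equilibrium of a smooth vector field whose linearization has an eigenvalue with positive real part attracts only a null set. This holds because solutions that remain near the equilibrium lie on a local center-stable manifold of positive codimension [22, Theorem III.7].

*Crane dynamics.* Substitute (18) in

$$
\ddot n=R\big(\dot\nu\times\mathbf e_3+\nu_3\nu-|\nu|^2\mathbf e_3\big).
$$

Using $|\dot n|^2=\nu_1^2+\nu_2^2$, this gives

$$
\ell\ddot n=Y-(1+\beta)\frac Tm\,n,\qquad (1+\beta)\frac Tm=n^\top Y+\ell|\dot n|^2 .
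$$

Thus $(p,\dot p,n,\dot n)$ obeys an autonomous system on $\mathbb R^6\times TS^2$, and

$$
\ddot p_c+\Gamma_1\dot p_c+\Gamma_0p_c=-\beta\ddot p . \tag{19}
$$

This describes a mass hanging by a rod of length $\ell$ from a damped, spring mounted trolley. Its energy is

$$
H=\tfrac12|\dot p_c|^2+\tfrac12p_c^\top\Gamma_0p_c+\beta\Big(\tfrac12|\dot p|^2+g\ell(1-n_3)\Big),
$$

and $H$ has compact sublevel sets. Since $n^\top\dot n=0$,

$$
\ddot p^\top(\dot p-\dot p_c)=-\ell\,\ddot p^\top\dot n=g\ell\,\dot n_3 .
$$

Together with (19), this yields $\dot H=-\dot p_c^\top\Gamma_1\dot p_c\le0$.

On a bounded complete solution with $\dot p_c\equiv0$, equation (19) makes $\ddot p$ constant. Boundedness forces $\ddot p=\dot p=0$, and hence $p_c=0$, $\dot n=0$ and $n=\pm\mathbf e_3$. By LaSalle's principle, every solution of the subsystem converges to one of these two equilibria.

*Linearization.* At $n=\pm\mathbf e_3$, the horizontal equations linearize to $\ddot p_i=\pm g\,n_i$ for $i=1,2$. By (19), each horizontal characteristic polynomial is proportional to

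$$
(s^2+a_3s+\gamma_0)\Big(1\pm\frac\ell g s^2\Big)+\beta s^2 ,
$$

and the vertical one is $\chi_v$.

For the upper sign, (17) shows that this expression equals $(\ell/g)\chi_h$. The upright equilibrium is therefore exponentially stable.

For the lower sign, the expression is positive at $s=0$ and tends to $-\infty$ as $s\to+\infty$, so it has a positive root. The inverted equilibrium thus attracts a null set. The preimage of that set under the submersion $(p,\dot p,R,\nu)\mapsto(p,\dot p,n,\dot n)$ is also null.

*Yaw.* The remaining equation is $\dot\nu_3=d_0R_{12}-d_1\nu_3$. It keeps $\nu_3$ bounded, so all solutions of the full system are bounded. At hover it linearizes with polynomial $\chi_\psi$. All four chains are therefore closed as prescribed, and the linearization of (18) is the given design.

Consider a solution whose subsystem converges to the upright equilibrium. Then $\nu_2$ decays exponentially, and

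$$
\frac d{dt}\Big(\tfrac12\nu_3^2+d_0(1-R_{11})\Big)=-d_1\nu_3^2+d_0\nu_2R_{13}.
$$

Hence $\nu_3$ is square integrable. Its first two derivatives are bounded, so Barbalat's lemma gives $\nu_3\to0$ and $\dot\nu_3\to0$. It follows that $R_{12}\to0$, and $R$ converges to $I_3$ or to $\operatorname{diag}(-1,-1,1)$.

At the second limit, the yaw polynomial is $s^2+d_1s-d_0$, which has a positive root. That equilibrium attracts only a null set. Every other solution converges to hover, and it does so exponentially because the linearization there is Hurwitz. ∎

## 7 Conclusions

A single linear loop on the lowest order Koopman observables suffices to control the underactuated quadrotor far from hover, provided that its inputs are unconstrained. With sufficiently high attitude gains, the closed loop has an approximate linear position model that holds from every state and for all time. It also tracks, almost globally, every feasible reference within the stated bounds whose thrust stays away from zero. At hover and with known inertia, every stabilizing symmetric linear design extends to an almost global one by an explicit formula.

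These results concern the laws (2) and (18), and they do not certify the least squares input recovery of [4]. The gain thresholds in Theorems 1 and 2 are sufficient conditions and have not been optimized. Sampling and saturation are not covered. For the law (2) with thrust clipped at zero, the results apply only to solutions along which the thrust remains positive, such as those of Proposition 1.
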